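\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Ext}{Ext}

\title{Upper and Lower Bounds on the Deterministic\\ Node-Averaged Complexity of Distributed Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With randomization, a graph of maximum degree $\Delta$ can be $(\Delta+1)$-colored so that the average node knows its color after $O(1)$ rounds. For deterministic algorithms, the known bounds on this node-averaged complexity are $\Omega(\log^* n)$ and $O(\log^2\Delta+\log^* n)$, which leaves open whether it depends on $\Delta$ at all. We improve both bounds in the LOCAL model.
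\begin{itemize}
\item Our main result is that deterministic $(\Delta+1)$-coloring has node-averaged complexity $\Omega\big(\sqrt{\log\Delta/\log\log\Delta}\big)$ whenever $\log\log\log\log n\ge\Delta$. In particular, $O(\log^* n)$ is impossible. The same number of rounds is needed to color just half of the nodes, even with $\Delta\cdot2^{\sqrt{\log\Delta\log\log\Delta}}$ colors. The hard instance depends on the algorithm and comes from Brouwer's fixed point theorem.
\item We give a deterministic algorithm for the palette $\{1,\dots,\Delta+1\}$ with node-averaged complexity $O(\log\Delta\cdot(\log\log\Delta)^3+\log^* n)$. It avoids the $\log^2\Delta$ cost of local rounding by running the rounding steps as a pipeline.
\end{itemize}
\end{abstract}

\section{Introduction}

The node-averaged complexity of a distributed algorithm is the mean, over all nodes, of the time at which a node commits to its output. The measure was introduced by Feuilloley~\cite{Feu20}, and Balliu, Ghaffari, Kuhn, and Olivetti~\cite{BGKO22} studied it for the main symmetry breaking problems. One lesson of their work is that averaging can greatly help deterministic algorithms. Sinkless orientation needs $\Theta(\log n)$ deterministic rounds in the worst case, yet they solve it in $O(\log^* n)$ rounds on average, almost matching the $O(1)$ of randomized algorithms.

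We ask whether the same happens for $(\Delta+1)$-coloring. If every node tries a random free color, a constant fraction of the nodes succeeds in expectation, so the randomized node-averaged complexity is $O(1)$~\cite{Joh99,BT19}. Ghaffari and Kuhn~\cite{GK21} derandomized this step by local rounding. As noted in~\cite{BGKO22}, this gives a deterministic node-averaged complexity of $O(\log^2\Delta+\log^* n)$. To our knowledge this bound has not been improved, and the only lower bound is the $\Omega(\log^* n)$ bound on cycles~\cite{Feu20}. The underlying question is how many rounds it costs to derandomize one random color trial.

\subsection{Our Contributions}

\paragraph{Lower Bound.}
We show that the cost grows as a power of $\log\Delta$. Let $n_0(\Delta)=2^{2^{2^{2^{\Delta}}}}$.

\begin{theorem}\label{thm:lb}
Let $\Delta$ be sufficiently large and let $n\ge n_0(\Delta)$. Every deterministic LOCAL algorithm that colors all $n$-node graphs of maximum degree at most $\Delta$ with at most $\Delta\cdot2^{\sqrt{\log\Delta\log\log\Delta}}$ colors has node-averaged and edge-averaged complexity $\Omega\big(\sqrt{\log\Delta/\log\log\Delta}\big)$.
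\end{theorem}

Since $\log^* n_0(\Delta)=\log^*\Delta+4$, no deterministic $O(\Delta)$-coloring algorithm has node-averaged complexity $o\big(\sqrt{\log\Delta/\log\log\Delta}\big)+O(\log^* n)$. The theorem follows from a trade-off for partial colorings (Theorem~\ref{thm:tradeoff}): for the same range of $n$, coloring a constant fraction of the nodes in $T$ rounds requires $\Delta^{1+1/T}/(\log\Delta)^{O(T)}$ colors.

\paragraph{Upper Bound.}
We improve the dependence on $\Delta$ almost quadratically, and we keep the worst-case bound of~\cite{GK21}.

\begin{theorem}\label{thm:ub}
There is a deterministic LOCAL algorithm that colors every $n$-node graph of maximum degree at most $\Delta$ with the colors $\{1,\dots,\Delta+1\}$, with node-averaged complexity $O(\log\Delta\cdot(\log\log\Delta)^3+\log^* n)$ and worst-case complexity $O(\log^2\Delta\cdot\log n)$.
\end{theorem}

\paragraph{What Remains Open.}
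The two bounds do not match: the exponent of $\log\Delta$ lies between $1/2$ and $1$. The lower bound is weak as a function of $n$ alone, because $n_0(\Delta)$ is large. The algorithm uses the common palette and does not cover $(\mathit{degree}+1)$-list coloring.

\subsection{Other Related Work}

Barenboim and Tzur~\cite{BT19} bounded the node-averaged complexity of coloring in terms of the arboricity. On bounded-degree trees, every locally checkable problem of worst-case complexity $O(\log n)$ has deterministic node-averaged complexity $O(\log^* n)$~\cite{BBKOS23}.

In the worst case, $(\Delta+1)$-coloring can also be solved deterministically in $O(\sqrt\Delta+\log^* n)$ rounds~\cite{FK26} and in $\widetilde O(\log^{5/3}n)$ rounds~\cite{GG24}. Beyond Linial's $\Omega(\log^* n)$ bound~\cite{Lin92}, lower bounds were long confined to one-round algorithms~\cite{KW06} and weakened models~\cite{HKMS16}. A recent preprint~\cite{LB26} rules out a worst-case complexity of $o(\log\Delta/\log\log\Delta)+O(\log^* n)$ for $O(\Delta)$-coloring. That bound is larger than ours, but it concerns the last node to finish. It also applies to randomized algorithms, for which the average node finishes in constant time.

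The rounding of~\cite{GK21} was extended to general pairwise objectives in~\cite{FGGKR23}. Ghaffari and Grunau~\cite{GG26} recently broke its $\log^2\Delta$ barrier for approximate matching, where they reach a dependence of $\widetilde O(\log^{3/2}\Delta)$ by a different method.

We use several known ideas. Colors are fixed bit by bit in~\cite{BKM20}, and pipelining with random delays is classical in packet routing~\cite{LMR94}. Our lists of likely colors are a continuous version of the thresholds in randomized round elimination~\cite{BFH16}. Ramsey arguments are a standard way to remove identifiers~\cite{NS95,CHW08}, and it is known that consistent statistics of tree neighborhoods can be realized by high-girth graphs~\cite{Ele10}. The new ingredients are the schedule of Lemma~\ref{lem:schedule} and the construction and analysis of the hard distribution.

\subsection{Organization of the Paper}
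Section~\ref{sec:model} fixes the model and states the results that we use. We prove Theorem~\ref{thm:ub} in Section~\ref{sec:alg} and Theorem~\ref{thm:lb} in Section~\ref{sec:lb}. These two sections are independent. Two standard arguments are given in Appendix~\ref{app:missing}.

\section{Model and Definitions}\label{sec:model}

We work in the LOCAL model~\cite{Lin92} on a graph $G=(V,E)$, which need not be connected. A node initially knows $n=|V|$, a bound $\Delta<n$ on the maximum degree, its own unique $O(\log n)$-bit identifier, and a numbering of its incident edges by \emph{ports}. In each synchronous round, neighbors exchange messages of arbitrary size. We write $[k]=\{1,\dots,k\}$, and $\log$ has base $2$.

\begin{definition}[Averaged Complexities~\cite{Feu20,BGKO22}]
For a deterministic coloring algorithm, let $T_v$ be the round in which $v$ irrevocably outputs its color. The \emph{node-averaged complexity} is the maximum of $\frac1n\sum_{v}T_v$ over all graphs, identifiers, and port numberings. The \emph{edge-averaged complexity} is the maximum of $\frac1{|E|}\sum_{\{u,v\}\in E}\max\{T_u,T_v\}$.
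\end{definition}

Edge weights $w_e$ are always nonnegative and known to both endpoints, and $w(E)$ is their sum. We use that $G^2$ can be properly colored with $O(\Delta^4)$ colors in $O(\log^* n)$ rounds~\cite{Lin92}, and we use the following two deterministic algorithms.

\begin{lemma}[\cite{GK21}]\label{lem:gk}
\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item Given an edge-weighted graph with a proper $\zeta$-coloring and $\eta\in(0,1)$, one can compute in $O(1/\eta+\log^*\zeta)$ rounds a coloring with $O(1/\eta)$ colors whose monochromatic edges have total weight at most $\eta\,w(E)$.
\item The $(\mathit{degree}+1)$-list coloring problem with lists from $[\Delta+1]$ has an algorithm with node-averaged complexity $O(\log^2\Delta+\log^* n)$ and worst-case complexity $O(\log^2\Delta\cdot\log n)$. When it is run on a subgraph, the average is over the nodes of that subgraph.
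\end{enumerate}
\end{lemma}

\section{Algorithms}\label{sec:alg}

Suppose that the nodes choose their $L$-bit colors one bit at a time. If a neighbor of $v$ has already chosen its $h$-th bit, then $v$ can react to it by the method of conditional expectations, and nothing is lost. A loss occurs only when two neighbors choose the \emph{same} bit in the \emph{same} round. Standard rounding finishes each bit everywhere before it starts the next one, and it spends $\Theta(L)$ rounds per bit to make such clashes rare. We let different nodes work on different bits at the same time.

\subsection{Pipelined Rounding}

In this subsection, the graph has edge weights $w$ and a proper $\zeta$-coloring. We fix $L\ge2$ and set $d=\lceil\log L\rceil$. We begin with a single binary choice.

\begin{lemma}\label{lem:sign}
Given $b\in\mathbb R$ and $\eta\in(0,1)$, one can compute in $O(1/\eta+\log^*\zeta)$ rounds signs $\xi_v\in\{-1,1\}$ with
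$\sum_{\{u,v\}\in E}w_{uv}\xi_u\xi_v+b\sum_v\xi_v\le\eta\,w(E)$.
For $b=0$, the edges with equal signs thus have weight at most $\frac{1+\eta}2w(E)$.
\end{lemma}
\begin{proof}
Go through the color classes of Lemma~\ref{lem:gk}(a) in order. Node $v$ picks its sign so that $\xi_v\cdot(b+\sum_uw_{uv}\xi_u)\le0$, where $u$ ranges over its neighbors in earlier classes. This accounts for all terms except those of monochromatic edges, which contribute at most $\eta\,w(E)$.
\end{proof}

A \emph{schedule} gives each node $v$ integers $0\le\tau_v(1)<\dots<\tau_v(L)$. An edge $e=\{u,v\}$ has a \emph{clash} at $h$ if $\tau_u(h)=\tau_v(h)$. Let $K_e\subseteq[L]$ be its set of clashes. Each clash will cost a factor of $2$, so we need to control an exponential moment of $|K_e|$.

\begin{lemma}\label{lem:schedule}
In $O(L(d+\log^*\zeta))$ rounds, one can compute a schedule with $\tau_v(L)=O(Ld^2)$ for all $v$ and $\sum_ew_e2^{|K_e|}\le\frac32w(E)$.
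\end{lemma}
\begin{proof}
We may assume that $L=2^d$, since surplus positions can be dropped. For $0\le i\le d$, let $\gamma_i=(1+1/d)^i/(6d)$, and note that $\gamma_i\le1/(2d)$. Let $S=O(d)$ be the number of colors in Lemma~\ref{lem:gk}(a) for $\eta=\gamma_0$.

\emph{The form of the schedule.} Take a complete binary tree of height $d$ with leaves $1,\dots,L$ from left to right, and let $z_i(h)$ be the ancestor of leaf $h$ at height $i$. Each node $v$ will choose a bit $\chi_v(z)\in\{0,1\}$ for every internal vertex $z$, and a slot $\chi_v(h)\in\{0,\dots,S-1\}$ for every leaf $h$. Put $t_1=0$ and $t_{h+1}=t_h+2^{i-1}$, where $i$ is the height of the lowest common ancestor of $h$ and $h+1$. Define
\[
\tau_v(h)=S\cdot\Big(t_h+\sum_{i=1}^d2^{i-1}\chi_v(z_i(h))\Big)+\chi_v(h).
\]
If the lowest common ancestor of $h$ and $h+1$ has height $i$, then the sum decreases by at most $2^{i-1}-1$ from $h$ to $h+1$. Hence the bracket grows by at least $1$, and $\tau_v$ is increasing. Each internal vertex is the lowest common ancestor of one pair of consecutive leaves, so $t_L=d2^{d-1}$ and $\tau_v(L)=O(Ld^2)$. An edge has a clash at $h$ if and only if its endpoints make equal choices at $h$ and at all ancestors of $h$.

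\emph{Making the choices.} We process the $2L-1$ tree vertices one at a time, by decreasing height. An unprocessed vertex is \emph{pending} for an edge $e$ if all its proper ancestors have been processed and the endpoints of $e$ made equal choices at each of them. Let
\[
\Psi_e=w_e\cdot2^{\text{number of clashes of $e$ at processed leaves}}\cdot\prod_{z\text{ pending for }e}\big(1+\gamma_{\mathrm{height}(z)}\big).
\]
Initially $\sum_e\Psi_e=(1+\gamma_d)w(E)\le\frac32w(E)$, and at the end $\Psi_e=w_e2^{|K_e|}$. It suffices to process each vertex in $O(d+\log^*\zeta)$ rounds without increasing $\sum_e\Psi_e$.

Let $z$ be the next vertex and let $i$ be its height. Put $w'_e=\Psi_e/(1+\gamma_i)$ if $z$ is pending for $e$, and $w'_e=0$ otherwise. Only edges of the first kind are affected, and their total potential is $(1+\gamma_i)w'(E)$.

If $i=0$, we choose the slots by Lemma~\ref{lem:gk}(a) with the weights $w'$. The new potential of an affected edge is $2w'_e$ if the slots are equal and $w'_e$ otherwise. The total is at most $(1+\gamma_0)w'(E)$.

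If $i\ge1$, we choose the bits by Lemma~\ref{lem:sign} with the weights $w'$, $b=0$, and $\eta=1/(2d)$. The new potential is $(1+\gamma_{i-1})^2w'_e$ if the bits are equal and $w'_e$ otherwise. The total is at most
\[
\Big(1+(1+\eta)\big(1+\tfrac{\gamma_{i-1}}2\big)\gamma_{i-1}\Big)w'(E)\le(1+\gamma_i)w'(E),
\]
because $(1+\frac1{2d})(1+\frac1{4d})\le1+\frac1d$.
\end{proof}

\begin{theorem}\label{thm:round}
Suppose that each node $v$ has a function $g_v:\{0,1\}^L\to\mathbb R$ with mean $\bar g_v$. In $O(L(d^2+\log^*\zeta))$ rounds, the nodes can deterministically choose $c_v\in\{0,1\}^L$ such that
\[
\sum_vg_v(c_v)-\sum_{\{u,v\}\in E:\,c_u=c_v}w_{uv}\ \ge\ \sum_v\bar g_v-\frac32\cdot\frac{w(E)}{2^L}.
\]
\end{theorem}
\begin{proof}
The nodes compute the schedule of Lemma~\ref{lem:schedule} and tell it to their neighbors. Node $v$ then chooses and announces bit $h$ of $c_v$ in round $\tau_v(h)$. At any time, let $G_v$ be the mean of $g_v$ over all completions of the current prefix of $v$. For an edge $e$, let $j_e$ be the length of the shorter of the prefixes of its endpoints. Define
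\[
C_e=w_e\cdot2^{j_e-L}\cdot2^{|\{h\in K_e\,:\,h>j_e\}|}
\]
if the two prefixes agree in their first $j_e$ bits, and $C_e=0$ otherwise. Initially, $\sum_vG_v-\sum_eC_e$ is at least the right side of the claim. At the end, it equals the left side.

In a given round, $C_e$ changes only if $j_e$ increases by one. There are two cases. If both endpoints choose bit $j_e+1$ in this round, then $j_e+1\in K_e$, and $C_e$ does not increase whatever they choose. Otherwise, one endpoint $v$ chooses this bit now, and the other has announced it earlier. We then assign $e$ to $v$. The new value of $C_e$ depends on no choice of this round except that of $v$, and its mean over the two options of $v$ is the old value. The same is true of $G_v$.

Each node that is due picks the bit that maximizes $G_v$ minus the sum of $C_e$ over the edges assigned to it. Thus $\sum_vG_v-\sum_eC_e$ never decreases.
\end{proof}

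\subsection{Coloring with $\Delta+1$ Colors}

From now on $L=\lceil\log(\Delta+1)\rceil$. We first color $G^2$ with $\zeta=O(\Delta^4)$ colors, so that $\log^*\zeta=O(d)$. In a partial coloring, a color from $[\Delta+1]$ is \emph{free} for $v$ if no neighbor of $v$ has it.

\begin{lemma}\label{lem:trial}
Let $A$ be a set of uncolored nodes, each with at least $r$ free colors. In $O(Ld^2)$ rounds, one can extend the coloring to at least $\frac{r}{8(\Delta+1)}|A|$ nodes of $A$.
\end{lemma}
\begin{proof}
Embed $[\Delta+1]$ in $\{0,1\}^L$. Apply Theorem~\ref{thm:round} to $G[A]$ with unit weights, where $g_v$ is the indicator of the set $F_v$ of free colors. Node $v$ keeps $c_v$ if $c_v\in F_v$ and no neighbor in $A$ with a smaller identifier made the same choice. Each monochromatic edge eliminates at most one node. Since $|F_v|$ exceeds the degree of $v$ in $G[A]$, this graph has at most $\frac12\sum_v|F_v|$ edges. Hence at least $(1-\frac34)2^{-L}\sum_v|F_v|$ nodes are colored. The claim follows from $2^L\le2(\Delta+1)$.
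\end{proof}

Lemma~\ref{lem:trial} is slow for nodes with few free colors. We therefore make sure that when a $2^{-j}$ fraction of the nodes is left, almost all of them still have about $2^{-j}\Delta$ free colors.

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By Lemma~\ref{lem:gk}(b), we may assume that $\Delta$ is large. Let $\delta=1/(2d)$ and $\eta=\delta^3/L$. For $0\le j\le d$, let
\[
n_j=\Big(\frac{1+\delta}2\Big)^jn\le2^{1-j}n,\qquad
r_j=\Big(\frac{1-\delta}2\Big)^j(\Delta+1)\ge2^{-j-1}(\Delta+1)\ge\frac1\eta.
\]
For $U\subseteq V$, define $\res(v,U)=\Delta+1-|N(v)\setminus U|$. As long as all of $U$ is uncolored, $v$ has at least $\res(v,U)$ free colors.

The algorithm has $d$ stages. Some nodes are \emph{deferred}, which means that they stay uncolored until all stages are over. Let $W_j$ be the set of nodes that are neither colored nor deferred after stage $j$. We also maintain a set $U_j$ of uncolored nodes, which may include deferred ones, such that
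\begin{equation}\label{eq:inv}
|U_j|\le n_j,\qquad|W_j|\le2n_j,\qquad\res(v,U_j)\ge r_j\ \text{ for all }v\in W_j.
\end{equation}
This holds for $U_0=W_0=V$. Stage $j$ has two steps. Write $U=U_{j-1}$ and $W=W_{j-1}$.

\emph{Splitting.} We choose signs $\xi_u$ for $u\in U$ and set $U_j=\{u\in U:\xi_u=1\}$. For $v\in W$, let $R_v=\res(v,U)$ and $D_v=\sum_{u\in N(v)\cap U}\xi_u$. Note that $R_v>|N(v)\cap U|$. We have
\[
\sum_{v\in W}\frac{D_v^2}{R_v^2}=\sum_{v\in W}\frac{|N(v)\cap U|}{R_v^2}+\sum_{\{u,u'\}\subseteq U}w_{uu'}\xi_u\xi_{u'},
\quad\text{where}\quad w_{uu'}=\sum_{v\in W\cap N(u)\cap N(u')}\frac2{R_v^2}.
\]
The first sum on the right is at most $\eta|W|$, and the weights add up to at most $|W|$. The pairs of positive weight form a subgraph of $G^2$. On this subgraph, Lemma~\ref{lem:sign} with $b=4\eta/\delta$ takes $O(Ld^3)$ rounds and gives
\[
\sum_{v\in W}\frac{D_v^2}{R_v^2}+\frac{4\eta}\delta\sum_{u\in U}\xi_u\le2\eta|W|\le4\eta n_{j-1}.
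\]
This implies $\sum_u\xi_u\le\delta n_{j-1}$, and so $|U_j|\le n_j$. It also implies $\sum_vD_v^2/R_v^2\le8\eta n_{j-1}/\delta$. Hence at most $8n_{j-1}/L$ nodes of $W$ have $|D_v|>\delta R_v$, and we defer them. Every other $v\in W$ has $\res(v,U_j)\ge(R_v+D_v)/2\ge r_j$.

\emph{Coloring.} We apply Lemma~\ref{lem:trial} $2^{j+5}$ times to the nodes of $W\setminus U_j$ that are neither deferred nor colored. They always have at least $r_j$ free colors, so each application colors at least a $2^{-j-4}$ fraction of them. At most $e^{-2}\cdot2n_{j-1}\le n_j$ of them remain. Thus $|W_j|\le2n_j$, and \eqref{eq:inv} holds.

\emph{Overall analysis.} After stage $d$, we defer $W_d$ and color all deferred nodes from their free colors by Lemma~\ref{lem:gk}(b). The number of deferred nodes is at most $2n_d+\sum_j8n_{j-1}/L=O(n/L)$. Stage $j$ takes $O(Ld^3+2^jLd^2)$ rounds, and all stages together take $O(L^2d^2)$ rounds. Therefore
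\[
\sum_vT_v\le O(n\log^* n)+\sum_{j=1}^d2n_{j-1}\cdot O(Ld^3+2^jLd^2)+O\Big(\frac nL\Big)\cdot O(L^2d^2+\log^* n),
\]
which is $n\cdot O(Ld^3+\log^* n)$. The worst-case time is $O(L^2d^2+L^2\log n)=O(L^2\log n)$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

In this section we prove the following statement, from which Theorem~\ref{thm:lb} follows easily.

\begin{theorem}\label{thm:tradeoff}
Let $\Delta$ exceed a suitable absolute constant, and let $n\ge n_0(\Delta)$. Let $\varepsilon\in(0,1)$, and let $T,k\ge1$ be integers with
\begin{equation}\label{eq:k}
k\le\bigg(\frac{\varepsilon^2\Delta}{(\log\Delta)^{8T}}\bigg)^{1+1/T}.
\end{equation}
Let $\mathcal A$ be a deterministic algorithm that computes a proper partial coloring with colors from $[k]$ on every $n$-node graph of maximum degree at most $\Delta$ with identifier set $[n]$. Then there is such a graph, with all degrees in $\{0,\Delta\}$, in which at least $(1-\varepsilon)n$ nodes of degree $\Delta$ are uncolored after $T$ rounds.
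\end{theorem}

Throughout the section, let $\delta=\varepsilon/3$ and $\lambda=\lceil4\log\Delta\rceil$. Inequality \eqref{eq:k} implies $k\le\Delta^2$, $\varepsilon\ge\Delta^{-1/2}$, and $(\log\Delta)^{8T}\le\Delta$. For large $\Delta$, we thus have
\begin{equation}\label{eq:par}
T\le\log\Delta,\qquad\ln(k+1)\le\lambda,\qquad2^\lambda\ge4k(4\lambda)^T/\delta.
\end{equation}

\subsection{Our Plan}

A fixed distribution of instances cannot be hard, since an algorithm could hash the identifiers and imitate a random color trial. The instance must depend on the algorithm. It must also make most nodes fail, so finding one bad neighborhood is not enough.

Reveal the neighborhood of a random node one layer at a time. At each depth, the node has a list of colors that are still likely. If the list shrinks from about $k$ colors to one in $T+1$ steps, then some step shrinks it by a factor of about $k^{1/(T+1)}$. We couple the processes of two neighbors as follows. Before this step, they are independent. In this step, we plant a common color in their new lists. Afterwards, we try to keep that color in both lists. If neither node reacted to the other, they would end with the same color with probability about $k^{-T/(T+1)}$.

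They never do end with the same color, so one of them must react. However, if the $\Delta$ branches at a node are conditionally independent, then an average branch carries only $O(\log k/\Delta)$ bits about a color drawn from the next list. This forces $k^{-T/(T+1)}\lesssim1/\Delta$.

The construction is circular. The lists are defined from the distribution, and the distribution is defined from the lists. We make every step continuous and take a fixed point.

\subsection{Views}

We use $\Delta$-regular trees in which each edge has the same port number at both ends. Nodes carry \emph{labels} from $[m]$, where $m$ is fixed in Section~\ref{sec:final}. Labels may repeat.

The nodes within distance $j$ of a root correspond to the words over $[\Delta]$ of length at most $j$ without two equal consecutive letters. A \emph{view of depth $j$} is a map from these words to $[m]$. Let $X_j$ be the set of these views, and let $X_{-1}$ contain only the empty view. For $j\ge0$ and $x\in X_j$, let $x^-\in X_{j-1}$ be the restriction of $x$. Let $x^i\in X_{j-1}$ be the view of the neighbor at port $i$. That is, $x^i(w)=x(iw)$, where a leading $ii$ cancels.

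We call $(x,y)\in X_j^2$ an \emph{$i$-pair} if $x^i=y^-$ and $y^i=x^-$. For $j\in\{-1,0\}$, every pair is an $i$-pair. These are exactly the pairs of views that can occur at the ends of an edge with port $i$. Given $x$, such a $y$ is obtained by freely labeling the nodes at distance $j+1$ behind port $i$. This gives three facts.
\begin{enumerate}[label=(V\arabic*),noitemsep]
\item The number of $y$ that form an $i$-pair with $x\in X_j$ does not depend on $x$.
\item For $j\ge0$, the map $z\mapsto(z^-;z^1,\dots,z^\Delta)$ is a bijection from $X_{j+1}$ to the tuples $(x;y_1,\dots,y_\Delta)$ in which each $(x,y_i)$ is an $i$-pair of depth $j$.
\item An $i$-pair restricts to an $i$-pair. The $i$-pairs of depth $j+1$ that restrict to $(x,y)$ form the set $\Ext_i(x,y)\times\Ext_i(y,x)$, where $\Ext_i(x,y)=\{z\in X_{j+1}:z^-=x,\ z^i=y\}$.
\end{enumerate}

\begin{definition}
A \emph{rule} is a map $f:X_T\to[k]\cup\{\bot\}$ such that no $i$-pair $(x,y)$ has $f(x)=f(y)\ne\bot$. A distribution $\nu$ on $X_T$ is \emph{consistent} if, for every $i$, it is the marginal of a distribution on $i$-pairs that is symmetric under swapping the two views. A distribution on a finite set is \emph{$B$-balanced} if no element is more than $B$ times as likely as any other.
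\end{definition}

Let $B_{-1}=1$ and $B_{j+1}=2^{\lambda+1}B_j^{4\Delta}$. These numbers do not depend on $m$. The next two subsections prove the core of the lower bound.

\begin{lemma}\label{lem:core}
For every $m$ and every rule $f$, there is a consistent, $B_T$-balanced distribution $\nu$ on $X_T$ with $\Pr_{x\sim\nu}[f(x)\ne\bot]<\delta$.
\end{lemma}

\subsection{The Hard Distribution}

Let $\mathcal K$ be the set of tuples $\pi=(\pi_1,\dots,\pi_\Delta)$ with the following property: $\pi_i$ is a symmetric distribution on the $i$-pairs of depth $T$, and for each $j$, its restriction to depth $j$ is $B_j$-balanced on the $i$-pairs of that depth. The set $\mathcal K$ is compact and convex, and it contains the tuple of uniform distributions. We fix $\pi\in\mathcal K$ and construct a new element of $\mathcal K$ from it.

\paragraph{The Process at a Node.}
Let $\kappa_{j,i}(y\mid x)$ be the probability under $\pi_i$ that the second view restricts to $y\in X_j$, given that the first restricts to $x\in X_j$. Define random views $Y_{-1},Y_0,\dots,Y_T$ as follows. The view $Y_{-1}$ is empty, and $Y_0$ is uniform. Given $Y_j=x$ with $j\ge0$, draw $y_i\sim\kappa_{j,i}(\cdot\mid x)$ independently for all $i\in[\Delta]$, and assemble $Y_{j+1}$ by (V2).

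For an $i$-pair $(x,y)$ of depth $j<T$, let $Q_i(\cdot\mid x,y)$ be the law of $Y_{j+1}$ given $Y_j=x$ and $Y_{j+1}^i=y$. It is a distribution on $\Ext_i(x,y)$. For $j=-1$ it is uniform, and otherwise it is the product of the $\kappa_{j,i'}(\cdot\mid x)$ with $i'\ne i$.

\paragraph{Lists.}
Let $\mathcal R$ be the set of the $\lambda^{T+1}$ sequences $\rho=(\rho_{-1},\dots,\rho_{T-1})$ with entries in $\{2^{-1},\dots,2^{-\lambda}\}$. The following objects depend on $\rho$, which we omit from the notation. Let $a_T=1$ and $a_j=a_{j+1}/\rho_j$. Write $\clip(r)=\min\{1,\max\{0,r\}\}$. For $c\in[k]$, let $s_T(x,c)$ be the indicator of $f(x)=c$. For $j=T-1,\dots,-1$ and $x\in X_j$, let
\[
M_j(x,c)=\E[s_{j+1}(Y_{j+1},c)\mid Y_j=x],\qquad s_j(x,c)=\clip\Big(\frac{M_j(x,c)}{\rho_j}-1\Big).
\]
The \emph{list} of $x$ is $S_j(x)=\{c:s_j(x,c)>0\}$. For $j<T$, every $c\in S_j(x)$ has $M_j(x,c)>\rho_j$. Downward induction on $j$ therefore gives
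\begin{equation}\label{eq:size}
\sum_cs_j(x,c)\le|S_j(x)|\le a_j.
\end{equation}

\paragraph{The Coupling at an Edge.}
Let $t\in\{-1,\dots,T-1\}$ be the first index at which $\rho_t$ is smallest. Fix an $i$-pair $(x,y)$ of depth $j<T$. Let $p_c$ and $q_c$ be the means of $s_{j+1}(\cdot,c)$ under $Q_i(\cdot\mid x,y)$ and $Q_i(\cdot\mid y,x)$, respectively. Define
\[
g_c=\frac{p_cq_c}{p_c+q_c+\rho_j},\qquad h_c=\clip\Big(\frac{48g_c}{\rho_j}-1\Big),\qquad
\beta_c=\begin{cases}0&\text{if }j<t,\\1/a_{j+1}&\text{if }j=t,\\h_c/\max\{1,\sum_{c'}h_{c'}\}&\text{if }j>t.\end{cases}
\]
Let $\alpha_c=\beta_c/\big(4(p_c+q_c+\rho_j)\big)$. We extend $(x,y)$ to the pair $(x',y')$ with probability $Q_i(x'\mid x,y)\,Q_i(y'\mid y,x)\,D(x',y')$, where
\[
D(x',y')=1+\sum_c\alpha_c\big(s_{j+1}(x',c)-p_c\big)\big(s_{j+1}(y',c)-q_c\big).
\]

\begin{lemma}\label{lem:coupling}
This is a distribution with marginals $Q_i(\cdot\mid x,y)$ and $Q_i(\cdot\mid y,x)$, and $\frac12\le D\le2^\lambda$. Under it, the lists $S_{j+1}(x')$ and $S_{j+1}(y')$ intersect with probability at least $\frac14\sum_c\beta_cg_c$.
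\end{lemma}
\begin{proof}
Write $s=s_{j+1}$. In all three cases $\sum_c\beta_cs(z,c)\le1$ for every $z\in X_{j+1}$, where the case $j=t$ uses \eqref{eq:size}. Hence each of $\sum_c\alpha_cs(x',c)q_c$, $\sum_c\alpha_cp_cs(y',c)$, and $\sum_c\alpha_cp_cq_c$ lies in $[0,\frac14]$. Moreover, $P=\sum_c\alpha_cs(x',c)s(y',c)$ lies in $[0,\frac1{4\rho_j}]$. Expanding the product gives $\frac12+P\le D\le\frac54+P\le2^\lambda$.

Averaging $D$ over either argument gives $1$, which proves the claim on the marginals. Finally, $P$ vanishes unless the lists intersect, and $D\ge P$. So they intersect with probability at least the mean of $P$ under the product distribution, which is $\sum_c\alpha_cp_cq_c=\frac14\sum_c\beta_cg_c$.
\end{proof}

\paragraph{The Fixed Point.}
Start from the pair of empty views and extend it $T+1$ times in this way. This gives a distribution $\pi_i^\rho$ on the $i$-pairs of depth $T$. Define
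\[
\Theta(\pi)_i=\frac1{|\mathcal R|}\sum_{\rho\in\mathcal R}\pi_i^\rho.
\]

\begin{lemma}\label{lem:fixed}
There is $\pi\in\mathcal K$ with $\Theta(\pi)=\pi$. For this $\pi$ and all $i$ and $j$, the first view of $\pi_i$, restricted to depth $j$, has the law of $Y_j$.
\end{lemma}
\begin{proof}
The coupling is symmetric in the two views, so each $\pi_i^\rho$ is symmetric. We show by induction that it is $B_j$-balanced at depth $j$. By (V1) and the balance of $\pi$, any two values of $\kappa_{j,i'}$ on $i'$-pairs have ratio at most $B_j^2$. The probability of a pair of depth $j+1$ is the probability of its restriction, times $2(\Delta-1)$ such values, times a value of $D$. (For $j=-1$, two uniform probabilities replace the values of $\kappa$.) Two such products have ratio at most $B_j\cdot B_j^{4(\Delta-1)}\cdot2^{\lambda+1}\le B_{j+1}$. By convexity, $\Theta$ maps $\mathcal K$ to itself.

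Balanced distributions have full support, so $\kappa$ is continuous in $\pi$. All later definitions are continuous in $\kappa$. Brouwer's theorem now gives a fixed point.

We prove the second claim by induction on $j$. For $j\le0$, it follows from Lemma~\ref{lem:coupling}. If it holds for $j\ge0$, then at depth $j$ the distribution $\pi_i$ draws $x$ like $Y_j$ and then $y\sim\kappa_{j,i}(\cdot\mid x)$. Given $(x,y)$, the next view $x'$ has law $Q_i(\cdot\mid x,y)$ under every $\pi_i^\rho$, and hence under their mixture $\pi_i$. So $x'$ has the law of $Y_{j+1}$.
\end{proof}

From now on, $\pi$ is this fixed point and $\nu$ is the law of $Y_T$. By Lemma~\ref{lem:fixed} and (V1), $\nu$ is consistent and $B_T$-balanced.

\subsection{Few Views Are Colored}

We measure how much a node reacts to one neighbor. For an $i$-pair $(x,y)$ of depth $j<T$, and with $p_c$ as above, define the \emph{influence}
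\[
I_{j,i}(x,y)=\frac1{a_{j+1}}\sum_c\Big(\sqrt{M_j(x,c)}-\sqrt{p_c}\Big)^2.
\]
It is zero for $j=-1$. In expectations of $I_{j,i}$, the random pair is restricted to depth $j$. We first show that the total influence is small.

\begin{lemma}\label{lem:info}
For every $\rho\in\mathcal R$ and $0\le j<T$, we have $\sum_{i=1}^\Delta\E_{\pi_i}[I_{j,i}]\le\ln(k+1)$.
\end{lemma}
\begin{proof}
Condition on $Y_j=x$. Given $Y_{j+1}$, let $Z=c$ with probability $s_{j+1}(Y_{j+1},c)/a_{j+1}$ for each $c\in[k]$, and let $Z=\bot$ otherwise. This is possible by \eqref{eq:size}. Then $\Pr[Z=c]=M_j(x,c)/a_{j+1}$ and $\Pr[Z=c\mid Y_{j+1}^i=y]=p_c/a_{j+1}$.

For any two distributions, $\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$ is at most their Kullback--Leibler divergence in nats. Hence the mean of $I_{j,i}(x,y)$ over $y\sim\kappa_{j,i}(\cdot\mid x)$ is at most the mutual information between $Z$ and $Y_{j+1}^i$. The $\Delta$ variables $Y_{j+1}^i$ are independent, so these mutual informations add up to at most the entropy of $Z$, which is at most $\ln(k+1)$. By Lemma~\ref{lem:fixed}, averaging over $x$ proves the claim.
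\end{proof}

We next show that our couplings force a large influence. Let $S$ be the list of the empty view, and let $a=a_{-1}$.

\begin{lemma}\label{lem:force}
For every $\rho\in\mathcal R$ and every $i$, we have
$\displaystyle\frac{|S|}{a^2\rho_t}\le8\cdot192^T\sum_{j=0}^{T-1}\E_{\pi_i^\rho}[I_{j,i}]$.
\end{lemma}
\begin{proof}
For an integer $J\ge0$, define
\[
\varphi_j(J)=\frac J{a_j^2\rho_t}\quad\text{if }j\le t,\qquad\qquad\varphi_j(J)=\frac{\min\{J,1\}}{a_j}\quad\text{if }j>t.
\]
For $j\le t$ we have $a_j\rho_t\ge1$. So in both cases, increasing $J$ by one increases $\varphi_j$ by at most $1/a_j$.

Fix an $i$-pair $(x,y)$ of depth $j<T$, and let $(x',y')$ be its random extension. Put $J=|S_j(x)\cap S_j(y)|$ and $J'=|S_{j+1}(x')\cap S_{j+1}(y')|$. We claim that
\begin{equation}\label{eq:step}
\varphi_j(J)\le192\,\E[\varphi_{j+1}(J')]+4I_{j,i}(x,y)+4I_{j,i}(y,x).
\end{equation}
Call $c\in S_j(x)\cap S_j(y)$ \emph{alive} if $p_c,q_c\ge\rho_j/4$, and let $A$ be the number of alive colors. A color of $S_j(x)$ has $M_j(x,c)>\rho_j$. If it has $p_c<\rho_j/4$, then it contributes at least $\rho_j/(4a_{j+1})=1/(4a_j)$ to $I_{j,i}(x,y)$. The same holds for $y$ and $q_c$. Therefore
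\[
\varphi_j(J)\le\varphi_j(A)+\frac{J-A}{a_j}\le\varphi_j(A)+4I_{j,i}(x,y)+4I_{j,i}(y,x).
\]
It remains to show that $\E[\varphi_{j+1}(J')]\ge\varphi_j(A)/192$. Recall that $a_{j+1}=\rho_ja_j$. Since $g_c$ is increasing in $p_c$ and $q_c$, every alive color has $g_c\ge\rho_j/24$.
\begin{itemize}
\item Let $j<t$. Then $x'$ and $y'$ are independent, so $\E[J']\ge\sum_cp_cq_c\ge A\rho_j^2/16$. This gives $\E[\varphi_{j+1}(J')]\ge\varphi_j(A)/16$.
\item Let $j=t$. Lemma~\ref{lem:coupling} gives $\Pr[J'\ge1]\ge A\rho_t/(96a_{t+1})$. So $\E[\varphi_{t+1}(J')]\ge A\rho_t/(96a_{t+1}^2)=\varphi_t(A)/96$.
\item Let $j>t$. We may assume that $A\ge1$. An alive color has $h_c=1$, so $\sum_c\beta_c=1$. Every $c$ with $\beta_c>0$ has $g_c>\rho_j/48$. Lemma~\ref{lem:coupling} gives $\Pr[J'\ge1]\ge\rho_j/192$, and so $\E[\varphi_{j+1}(J')]\ge1/(192a_j)=\varphi_j(A)/192$.
\end{itemize}
This proves \eqref{eq:step}. We take expectations under $\pi_i^\rho$ and chain these inequalities for $j=-1,\dots,T-1$. By symmetry, the two influences have the same mean. At depth $-1$, the left side is $|S|/(a^2\rho_t)$. At depth $T$, the two lists are disjoint because $f$ is a rule, so the last term vanishes.
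\end{proof}

Finally, if the rule colors many views, then some sequence $\rho$ makes \eqref{eq:size} nearly tight.

\begin{lemma}\label{lem:pigeon}
If $\Pr[f(Y_T)\ne\bot]\ge\delta$, then some $\rho\in\mathcal R$ has $|S|/a\ge\delta\,(8\lambda)^{-(T+1)}$.
\end{lemma}
\begin{proof}
Let $\sigma_j=\E\sum_cs_j(Y_j,c)$. It depends only on $\rho_j,\dots,\rho_{T-1}$, and $\sigma_T\ge\delta$. For $j=T-1,\dots,-1$, we choose $\rho_j$ such that $\rho_j\sigma_j\ge\sigma_{j+1}/(8\lambda)$. Multiplying these inequalities proves the lemma, since $|S|\ge\sigma_{-1}$.

To see that $\rho_j$ exists, let $r$ range over $\{2^{-1},\dots,2^{-\lambda}\}$, and let $\sigma_j^{(r)}$ be the value of $\sigma_j$ for $\rho_j=r$. Every $M\in[0,1]$ either is below $2^{1-\lambda}$ or satisfies $2r\le M<4r$ for some $r$. Hence $M\le2^{1-\lambda}+\sum_r4r\clip(M/r-1)$. We apply this to $M_j(Y_j,c)$, sum over $c$, and take expectations:
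\[
\sigma_{j+1}\le2^{1-\lambda}k+4\sum_rr\,\sigma_j^{(r)}.
\]
The earlier choices are at most $1/2$, so they ensure $\sigma_{j+1}\ge\delta/(4\lambda)^T$. By \eqref{eq:par}, the first term is then at most $\sigma_{j+1}/2$. So one of the $\lambda$ values of $r$ has $r\sigma_j^{(r)}\ge\sigma_{j+1}/(8\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Suppose that $\Pr[f(Y_T)\ne\bot]\ge\delta$, and take $\rho$ from Lemma~\ref{lem:pigeon}. Then $1\le|S|\le\min\{k,a\}$. The choice of $t$ gives $1/\rho_t\ge a^{1/(T+1)}\ge|S|^{1/(T+1)}$. Hence
\[
\frac{|S|}{a^2\rho_t}\ge\Big(\frac{|S|}a\Big)^2|S|^{-T/(T+1)}\ge\frac{\delta^2}{(8\lambda)^{2T+2}}\,k^{-T/(T+1)}.
\]
At the fixed point, $\pi_i^\rho\le\lambda^{T+1}\pi_i$ pointwise. We average Lemma~\ref{lem:force} over the $\Delta$ ports and apply Lemma~\ref{lem:info} to get
\[
\frac{|S|}{a^2\rho_t}\le\frac{8T\cdot192^T\lambda^{T+1}\ln(k+1)}\Delta.
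\]
Together these give $k^{T/(T+1)}\ge\varepsilon^2\Delta/(C^T\lambda^{3T+4})$ for an absolute constant $C$. Since $3T+4\le7T$, the denominator is less than $(\log\Delta)^{8T}$ for large $\Delta$. This contradicts \eqref{eq:k}.
\end{proof}

\subsection{Lower Bounds for Coloring}\label{sec:final}

Let $b=\Delta^{O(T)}$ be the number of nodes in a view of depth $T$, and fix $m=\lceil B_Tb^2/\delta\rceil$. Since $\log B_T=\Delta^{O(T)}$, both $m$ and $|X_T|$ are at most $2^{\Delta^{O(T)}}$. A uniform view repeats a label with probability at most $b^2/m$. So a view from a $B_T$-balanced distribution is injective with probability at least $1-\delta$.

It remains to turn distributions into graphs and labels into identifiers. The next two lemmas are proved in Appendix~\ref{app:missing}.

\begin{lemma}\label{lem:graph}
There is an integer $2\le N\le2^{2^{\Delta^{O(T)}}}$ with the following property. For every consistent $\nu$ and every $F\subseteq X_T$, there is a labeled $\Delta$-regular graph with at most $N$ nodes, girth greater than $2T+2$, and equal port numbers at the ends of each edge, in which at least a $\nu(F)$ fraction of the nodes has its view in $F$.
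\end{lemma}

\begin{lemma}[cf.~\cite{Erd64}]\label{lem:box}
Let $P_1,\dots,P_m$ be sets of size $H>mN^2q^{N^m}$. For every $q$-coloring of $P_1\times\dots\times P_m$, there are subsets $P'_\ell\subseteq P_\ell$ of size $N$ whose product is monochromatic.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $q=(k+1)^{|X_T|}$ and $H=mN^2q^{N^m}+1$. Then $\log\log\log(mH/\delta)\le\Delta^{O(T)}\le2^\Delta$ by \eqref{eq:par}, and so $mH\le\delta n$.

We build the instance piece by piece. Suppose that at least $mH$ identifiers are unused, and take disjoint sets $P_1,\dots,P_m$ of $H$ unused identifiers each. A tuple $(u_1,\dots,u_m)$ from their product defines a map $X_T\to[k]\cup\{\bot\}$ as follows. For an injective view, replace every label $\ell$ by $u_\ell$ and record the output of $\mathcal A$ at the root after $T$ rounds, with $\bot$ for uncolored. Send all other views to $\bot$. There are at most $q$ such maps. By Lemma~\ref{lem:box}, there are sets $P'_\ell$ of size $N$ whose tuples all define the same map $f$. Thus, if the labels $\ell$ of an injective view $x$ are replaced by any identifiers from the respective sets $P'_\ell$, the root outputs $f(x)$.

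The map $f$ is a rule. Indeed, let $(x,y)$ be an $i$-pair with $f(x)=f(y)\ne\bot$. Both views are injective, so in the tree that they form together, every label occurs at most twice. We can thus replace the labels by distinct identifiers from the sets $P'_\ell$. We add leaves until all nodes of the two views have degree $\Delta$, and then add isolated nodes until there are $n$ nodes. On this graph, $\mathcal A$ gives two neighbors the same color, which is impossible.

Let $F$ be the set of injective views with $f(x)=\bot$. The distribution of Lemma~\ref{lem:core} has $\nu(F)\ge1-2\delta$. We take the graph of Lemma~\ref{lem:graph} and give its nodes of label $\ell$ distinct identifiers from $P'_\ell$. At least a $1-2\delta$ fraction of its nodes is uncolored after $T$ rounds.

We add this graph to the instance and repeat. When fewer than $mH\le\delta n$ identifiers remain, we give them to isolated nodes. At least $(1-\delta)(1-2\delta)n\ge(1-\varepsilon)n$ nodes of degree $\Delta$ are then uncolored after $T$ rounds.
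\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Write $L=\log\Delta$. Let $\varepsilon=1/2$ and $T=\big\lfloor\frac15\sqrt{L/\log L}\big\rfloor$. For large $\Delta$, the logarithm of the right side of \eqref{eq:k} is at least
\[
L+\frac LT-4-16\,T\log L\ \ge\ L+\frac95\sqrt{L\log L}-4\ \ge\ L+\sqrt{L\log L}.
\]
So Theorem~\ref{thm:tradeoff} applies, and on some instance at least $n/2$ nodes of degree $\Delta$ have $T_v>T$. These nodes are incident to at least half of the edges. Both averaged complexities are therefore at least $T/2$.
\end{proof}

\appendix

\section{Missing Proofs from Section~\ref{sec:lb}}\label{app:missing}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Take nonnegative variables $\nu'(x)$ for $x\in X_T$ and $\pi'_i(x,y)$ for the $i$-pairs of depth $T$, subject to
\[
\pi'_i(x,y)=\pi'_i(y,x),\qquad\sum_y\pi'_i(x,y)=\nu'(x),\qquad\sum_x\nu'(x)=1.
\]
Since $\nu$ is consistent, some vertex of this polytope has $\nu'(F)\ge\nu(F)$. There are $r\le2^{\Delta^{O(T)}}$ variables, and all coefficients lie in $\{0,\pm1\}$. By Cramer's rule, the coordinates of the vertex have a common denominator of at most $r!$. Let $N'$ be twice this denominator.

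Create $N'\nu'(x)$ nodes of \emph{type} $x$ for each $x$, and give them the root label of $x$. For each port $i$, divide the nodes of type $x$ into groups $(x,y)$ of the even sizes $N'\pi'_i(x,y)$. Match group $(x,y)$ perfectly to group $(y,x)$, or within itself if $x=y$, and give these edges port $i$. Every node $v$ now has exactly one neighbor $v_i$ at each port $i$, although there may be short cycles and parallel edges.

By~\cite{ES63}, there is a $\Delta$-regular graph of girth greater than $2T+2$ on $\Delta^{O(T)}$ nodes. Its bipartite double cover $\Gamma$ has a proper $\Delta$-edge coloring, which we read as a port numbering. Form the graph on all pairs $(v,z)$ with $z\in V(\Gamma)$, where port $i$ joins $(v,z)$ to $(v_i,z_i)$. The node $(v,z)$ inherits the type and the label of $v$. This graph is a lift of $\Gamma$, so its girth exceeds $2T+2$. It has at most $N=2\cdot r!\cdot|V(\Gamma)|$ nodes, and its types are distributed according to $\nu'$.

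We claim that for $j\le T$, the view of depth $j$ of a node is the restriction of its type. This is clear for $j=0$. Suppose that it holds for some $j<T$, and take a node of type $x$. Its neighbor at port $i$ has a type $y$ with $y^-=x^i$, so the view of depth $j$ of this neighbor is the restriction of $x^i$. By (V2), the claim holds for $j+1$. For $j=T$, the view of every node equals its type.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Let $C$ be a largest color class. Draw independent uniform samples from the sets $P_\ell$, and call the outcome a success if the product of the samples lies in $C$. With one sample per coordinate, the success probability is at least $1/q$.

Suppose that coordinate $\ell$ has one sample, and let $Z$ be the success probability conditioned on the samples in all other coordinates. Taking $N$ samples in coordinate $\ell$ changes the success probability from $\E[Z]$ to $\E[Z^N]\ge\E[Z]^N$. After we do this for all $m$ coordinates, it is at least $q^{-N^m}$. The probability that some coordinate has a repeated sample is at most $mN^2/H<q^{-N^m}$. Hence some successful outcome has $N$ distinct samples in every coordinate.
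\end{proof}

\end{document}
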